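# Analysis of Performance Measure in Continuing Tasks: Optimal Regret in Metric Spaces with Discontinuous Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract:** On a compact metric space of covering dimension $d$, episodic $Q$-learning with Upper Confidence Bound (UCB) exploration has the regret exponent $\frac{d+1}{d+2}$ of Lipschitz bandits. These guarantees deteriorate with the horizon. In this paper, we study continuing tasks, which have one trajectory and no resets or discount. We assume that the average-reward Bellman equation has a Lipschitz solution, and we make no mixing assumption. We prove the minimax-optimal regret $\tilde O(T^{\frac{d+1}{d+2}})$ for three classes of dynamics. The first is all deterministic systems with noisy rewards, however discontinuous. The second is all systems whose transition densities are Lipschitz in the next state, with arbitrary dependence on the current state and action. The third is piecewise Wasserstein-Lipschitz systems with unknown pieces. For completely arbitrary dynamics the same algorithm has regret $\tilde O(T^{\frac{d+2}{d+3}})$. We do not determine whether this last exponent is optimal.

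**Keywords:** reinforcement learning; average reward; metric spaces; minimax regret

## 1. Background

### 1.1. Markov Decision Process

In a continuing Markov Decision Process (MDP), the agent repeatedly observes a state, takes an action, receives a reward and moves to a new state. The process is never restarted, and the goal is the largest long-run average reward. This is the natural model for a robot or a queue that operates indefinitely. It is harder to analyze than the episodic model, because an error at one state can propagate for arbitrarily many steps and can return to the same state.

### 1.2. Model-Based and Model-Free Assumptions

Learning on a continuous space requires regularity. A model-based assumption says that nearby state-action pairs have similar rewards and transitions. A model-free assumption says only that they have similar optimal values. The second kind does not restrict the transitions at all: any kernel is compatible with any bounded $Q$-function, for a suitable reward. It therefore lets the agent pool values over a small cell, but it does not say that the next visit to the cell will resemble the earlier ones.

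## 2. Introduction

Jin et al. [1] proved that $Q$-learning with UCB exploration is efficient in finite episodic MDPs. Song and Sun [2] and Sinclair et al. [3] extended this to metric spaces with a Lipschitz optimal $Q$-function. Ye and Chen [4] studied a Lipschitz value function together with almost surely Lipschitz transitions, under additional hypotheses on the iterates. All three works reach the exponent $\frac{d+1}{d+2}$, which is optimal already for bandits [5,6]. Their constants grow with the horizon, so the exponent does not carry over to continuing tasks.

For continuing tasks, the published bounds known to us rely on a regular model. Ortner and Ryabko [7] obtain $\tilde O(T^{\frac{2d+1}{2d+2}})$ for finitely many actions and kernels that are Lipschitz in total variation. Lakshmanan et al. [8] improve this for smoother densities. Kar and Singh [9] obtain $\tilde O(T^{1-1/(2d_{\mathcal S}+d_z+3)})$ under ergodicity, where $d_{\mathcal S}$ is the state dimension and $d_z$ is a zooming dimension.

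Discretizing a tabular algorithm does not give the bandit exponent either. Sharp model-based bounds have lower-order terms at least quadratic in the number of states [10,11], and these can dominate on a fine grid. The optimistic $Q$-learning of Wei et al. [12] has regret of order $T^{2/3}$, which suggests the exponent $\frac{d+2}{d+3}$. For deterministic systems, value-based guarantees are known with episodes and noiseless rewards [13,14].

Our contributions are: (1) the optimal exponent $\frac{d+1}{d+2}$ in continuing tasks for the three classes in the abstract, which include the dynamics of [4]; and (2) a bound for every MDP with a Lipschitz $Q$-function, showing that arbitrary discontinuities cost at most one dimension.

The proof has two main ingredients.

The first compares values across cells in both directions, by following short paths in graphs of past transitions. This handles deterministic dynamics in which each visit to a cell may lead somewhere new. It borrows greedy spanners [15], spanner bundles [16], and the use of separate samples for each accuracy level [17]. Constraints on value differences also appear in [10,18], and planning with the most optimistic solution of a constraint system appears in [13].

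The second is a concentration inequality that holds uniformly over decreasing sequences of value tables. It removes the term quadratic in the number of cells. It applies classical chaining for monotone functions [19], and it is related to the counting of update profiles in [20].

## 3. Notation and Settings

### 3.1. The Process

Let $\mathcal S,\mathcal A,\mathcal Y$ be compact metric spaces, and give $\mathcal S\times\mathcal A$ the maximum metric. A set is $\epsilon$-separated if its points are more than $\epsilon$ apart. We assume that there are $c\ge1$ and $d\ge0$ such that, for $0<\epsilon\le1$, every $\epsilon$-separated subset of $\mathcal S\times\mathcal A$ or of $\mathcal Y$ has at most $c\epsilon^{-d}$ points.

To treat all cases together, we split a step into two moves. At state $x_t$ the agent takes action $a_t$, and then:

1. The system moves deterministically to $y_t=f(x_t,a_t)\in\mathcal Y$. It pays a random reward $R_t\in[0,1]$, whose law depends on $(x_t,a_t)$ and has mean $r(x_t,a_t)$.
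2. A reward $R'_t\in[0,1]$ and the next state $x_{t+1}$ are drawn from a law that depends on $y_t$.

Each draw uses fresh randomness. We write $\mathcal P_y$ for the law of the next state from $y$. The agent observes all these variables but knows neither $f$ nor the laws, which need only be measurable. The initial state is arbitrary.

Two special cases will be used.

- **Direct form.** Every MDP has this form with $\mathcal Y=\mathcal S\times\mathcal A$, $f$ the identity, and $R_t=0$.
- **Deterministic form.** Every deterministic system with noisy rewards has this form with $\mathcal Y=\mathcal S$, $x_{t+1}=y_t$, and $R'_t=0$.

### 3.2. Lipschitz Assumption

**Assumption 1.** There are a number $\rho^*$, a constant $D\ge1$, and 1-Lipschitz functions $Q^*:\mathcal S\times\mathcal A\to[0,D]$ and $U^*:\mathcal Y\to[0,D]$ such that, with $V^*(x)=\max_aQ^*(x,a)$,
$$
Q^*(x,a)=r(x,a)+U^*(f(x,a)),\qquad U^*(y)+\rho^*=\mathbb E[R'+V^*(x')\mid y].\tag{1}
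$$

Then $\rho^*\in[0,2]$ is the optimal average reward. In both special cases, Assumption 1 just says that the usual Bellman equation has a 1-Lipschitz solution $Q^*$. Indeed, take $U^*=Q^*$ or $U^*=V^*-\rho^*$, and add a constant if needed. Other Lipschitz constants are handled by rescaling the metrics.

Nothing more is assumed about the first move. For the second move, fix $M\ge1$, and let $W_1$ denote the Wasserstein distance. Call $y$ *$\epsilon$-regular* if
$$W_1(\mathcal P_y,\mathcal P_{y'})\le M\epsilon\quad\text{whenever }\operatorname{dist}(y,y')\le\epsilon.$$
We use either one of the following conditions.

**(C1)** For some $d'\in[d-1,d]$ and all $\epsilon\le1$, every $\epsilon$-separated subset of $\mathcal Y$ has at most $c\epsilon^{-d'}$ points that are not $\epsilon$-regular. In this case set $q=d'+3$.

**(C2)** The MDP is in direct form, and the reward and next state are conditionally independent. For some unknown probability measure $\lambda$ on $\mathcal S$, every $\mathcal P_y$ has an $M$-Lipschitz density with respect to $\lambda$. In this case set $q=d+2$.

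Condition (C1) always holds with $d'=d$. In all cases $q\ge d+2$.

### 3.3. Performance Measure

The cumulative regret over $T$ steps is
$$
\mathrm{Regret}(T)=\sum_{t=1}^T(\rho^*-R_t-R'_t).
$$
Fix $p\in(0,1)$ and put $\iota=C_0\log(2cT/p)$, where $C_0$ is a large absolute constant. The symbol $\lesssim$ hides factors depending only on $c,D,M$.

### 3.4. Iterative Updating Rule

The algorithm runs in stages of lengths $\tau=2,4,8,\dots$, and the last stage is cut off at time $T$. In a stage of length $\tau$, let $\epsilon=\tau^{-1/q}$, and let $n=2^m$ satisfy $\epsilon^{-2}\le n<2\epsilon^{-2}$.

Choose maximal $\epsilon$-separated sets $\mathcal S_\epsilon,\mathcal A_\epsilon,\mathcal Y_\epsilon$, and put $\mathcal Z=\mathcal S_\epsilon\times\mathcal A_\epsilon$. A bar denotes the nearest net point, with ties broken in a fixed order. Actions are taken from $\mathcal A_\epsilon$, and we write $z_t=(\bar x_t,a_t)$. In the direct form, $\mathcal Y_\epsilon$ is a copy of $\mathcal Z$ and $\bar y_t$ is the copy of $z_t$.

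The *nodes* are the points of the disjoint union $\mathcal Z\sqcup\mathcal Y_\epsilon$. Let $N$ be their number, and let $\ell=2\lceil\log_2N\rceil$. For large $C_0$ we have $\ell,m+1\le\iota$.

A *table* is a function $w$ from the nodes to $[0,D]$. Its value function is
$$
V_w(x)=\min_{s\in\mathcal S_\epsilon}\Big[\max_{a\in\mathcal A_\epsilon}w(s,a)+\operatorname{dist}(x,s)\Big].
$$
This function is 1-Lipschitz in $x$ and nondecreasing in $w$, and $|V_w-V_{w'}|\le\|w-w'\|_\infty$. At a net point, $0\le V_w(s)\le\max_aw(s,a)\le D$.

The algorithm keeps a target average reward $\rho$ and two kinds of inequalities on $w$.

**Definition 1** (Batches). The visits to each node $y\in\mathcal Y_\epsilon$ are divided into consecutive batches of sizes $1,2,4,\dots,n,n,n,\dots$. When a batch $b$ is complete, the algorithm stores the inequality
$$
w(y)+\rho\le\frac1{|b|}\sum_{t\in b}\big(R'_t+V_w(\bar x_{t+1})\big)+\beta_b,\qquad \beta_b=3\epsilon+(D+1)\sqrt{\iota/|b|}.\tag{2}
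$$
It is always evaluated with the current target $\rho$.

**Definition 2** (Links). For each $k=0,\dots,m$, the algorithm keeps one *link graph* and $2^k$ *pools*. All are bipartite graphs between $\mathcal Z$ and $\mathcal Y_\epsilon$, initially empty. A path is *short* if it has at most $\ell$ edges.

The *level* of step $t$ is the smallest $k$ whose link graph has no short path from $z_t$ to $\bar y_t$. If there is no such $k$, the level is $m+1$. After a step of level $k\le m$, one of two things happens.

- If some pool of level $k$ has no short path from $z_t$ to $\bar y_t$, add the edge $(z_t,\bar y_t)$ to the first such pool. Attach $R_t$ to this edge without reading it.
- Otherwise, take one short path from $z_t$ to $\bar y_t$ in each of the $2^k$ pools, by a fixed rule, and delete its edges. Sum the rewards along each path with signs $+,-,\dots,+$, and let $\hat r$ be the average of these sums. Add $(z_t,\bar y_t)$ to the link graph of level $k$, and store
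$$
|w(z_t)-w(\bar y_t)-\hat r|\le\gamma_k,\qquad\gamma_k=2\ell\epsilon+\sqrt{\ell\iota2^{-k}}.\tag{3}
$$

A table is *feasible* if it satisfies all stored inequalities.

**Lemma 1.** *If there is a feasible table, then there is a pointwise greatest one. For fixed $\rho$, it can only decrease as inequalities are added.*

**Proof.** Inequality (2), and each half of (3), bounds one entry of $w$ from above by a continuous nondecreasing function of $w$. The feasible set is therefore compact and closed under pointwise maxima. Adding inequalities shrinks this set. $\square$

The number of batches in a stage is at most $B=N(m+1)+\lceil\tau/n\rceil$. Since $\tau\epsilon^2=\epsilon^{2-q}\ge\epsilon^{-d}\ge1$, we have
$$
N\lesssim\tau\epsilon^2,\qquad B\lesssim\iota\tau\epsilon^2,\qquad\sqrt\tau\le\tau\epsilon.\tag{4}
$$
By the Cauchy–Schwarz inequality, the completed batches satisfy
$$
\sum_b|b|\beta_b\le3\tau\epsilon+(D+1)\sqrt{\iota B\tau}\lesssim\iota\tau\epsilon.\tag{5}
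$$

## 4. Performance Measure Algorithms and Theorems

**Theorem 1.** *Suppose that Assumption 1 holds, together with (C1) or (C2). With probability at least $1-p$, Algorithm 1 satisfies*
$$
\mathrm{Regret}(T)\le C\,T^{1-1/q}\log^3(2T/p),
$$
*where $C$ depends only on $c,D,M$.*

**Corollary 1.** *Consider an MDP whose average-reward Bellman equation has a Lipschitz solution $Q^*$. The regret is $\tilde O(T^{\frac{d+1}{d+2}})$ in each of the following cases.*

1. *The transitions are deterministic and otherwise arbitrary.*
2. *Condition (C2) holds. This includes an arbitrary drift plus additive noise with a Lipschitz density.*
3. *The kernel is Lipschitz in $W_1$, as it is under the almost sure assumption of [4]. More generally, $\mathcal S\times\mathcal A=[0,1]^d$, and the kernel is Lipschitz in $W_1$ on each of finitely many unknown pieces, whose boundaries lie in finitely many Lipschitz images of $[0,1]^{d-1}$.*

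*With no condition on the transitions, the regret is $\tilde O(T^{\frac{d+2}{d+3}})$.*

The exponent in cases 1–3 cannot be improved. For each integer $d\ge1$ and all large $T$, every algorithm has expected regret $\Omega(T^{\frac{d+1}{d+2}})$ on some Bernoulli bandit on $[0,1]^d$ with a 1-Lipschitz mean [5,6]. Such a bandit is an MDP with one state, and it belongs to all three classes.

In the algorithm, $\Lambda=C_1\iota^3$, where $C_1=C_1(c,D,M)$ is fixed in Section 7.1.

---
**Algorithm 1** Optimistic $Q$-values with batches and links.

1. Set $\rho\leftarrow2$.
2. For each stage, clear all batches, graphs and inequalities, and set $\eta=16\Lambda\epsilon$.
3. At each step $t$ of the stage:
   - While no table is feasible, set $\rho\leftarrow\rho-\eta$.
   - Set $\rho_t=\rho$, and let $w_t$ be the greatest feasible table.
   - Take $a_t\in\arg\max_{a\in\mathcal A_\epsilon}w_t(\bar x_t,a)$.
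   - Observe the transition and apply Definitions 1 and 2.
4. At the end of the stage, set $\rho\leftarrow\min\{2,\rho+\eta\}$.
---

If the inequalities (3) alone are infeasible, the algorithm acts arbitrarily from then on. Lemma 2 shows that this is unlikely.

A *phase* is a maximal run of steps in one stage with the same $\rho_t$. By Lemma 1, the tables $w_t$ are nonincreasing within a phase.

## 5. Main Analysis

In Sections 5 and 6 we fix one stage, and sums over $t$ range over its steps. We use the Azuma–Hoeffding inequality in the following form. A sum of at most $k$ martingale differences, each conditionally confined to an interval of length $L$, exceeds $L\sqrt{ku}$ with probability at most $e^{-2u}$.

We say that an event holds *with high probability* if it fails with probability at most $(2cT)^{O(1)}e^{-\iota}$. For large $C_0$, all such events below hold together, in all stages, with probability at least $1-p$.

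### 5.1. Concentration of Measure

Let $w^*$ be the table equal to $Q^*$ on $\mathcal Z$ and to $U^*$ on $\mathcal Y_\epsilon$. Write $r_t=r(x_t,a_t)$. Assumption 1 gives
$$
|w^*(z_t)-w^*(\bar y_t)-r_t|\le2\epsilon,\qquad V_{w^*}(\bar x)\ge V^*(x)-2\epsilon.\tag{6}
$$
The second inequality uses $\max_{a\in\mathcal A_\epsilon}Q^*(s,a)\ge V^*(s)-\epsilon$ and the Lipschitz property of $V^*$.

**Lemma 2.** *With high probability, $w^*$ satisfies every stored inequality whenever $\rho\le\rho^*$.*

**Proof.** Give each batch a *label*, consisting of its node and its rank at that node. There are at most $N\tau$ labels, and the label of step $t$ is known before the second move.

By (1), the variables $R'_t+V^*(x_{t+1})-U^*(y_t)-\rho^*$ are martingale differences confined to intervals of length $D+1$. Apply the Azuma–Hoeffding inequality to the steps with each fixed label. With high probability, every completed batch satisfies
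$$
\frac1{|b|}\sum_{t\in b}U^*(y_t)+\rho^*\le\frac1{|b|}\sum_{t\in b}\big(R'_t+V^*(x_{t+1})\big)+(D+1)\sqrt{\iota/|b|}.
$$
Together with $w^*(\bar y_t)\le U^*(y_t)+\epsilon$ and (6), this proves (2).

Now consider a link. A reward $R_t$ does not affect the dynamics, and the algorithm does not read it until its edge is deleted. The joint law of the process is therefore unchanged if $R_t$ is drawn only at that moment. So, conditionally on the chosen paths and on everything read earlier, the rewards on those paths are independent with means $r_t$.

Along each path, the alternating sum of the numbers $w^*(z_t)-w^*(\bar y_t)$ telescopes. By (6), the conditional mean of $\hat r$ is within $2\ell\epsilon$ of the difference of $w^*$ between the endpoints. At most $\ell2^k$ rewards are used. By Hoeffding's inequality, $\hat r$ deviates from its mean by more than $\sqrt{\ell\iota2^{-k}}$ with probability at most $2e^{-2\iota}$. A union bound over at most $\tau$ links proves (3). $\square$

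Lemma 2 concerns one fixed table. We also need concentration for the tables that the algorithm builds from the same data.

Under (C1), let $\mathcal G_t$ be generated by everything before the second move of step $t$. Under (C2), let $\mathcal G_t$ be generated by $(x_u,a_u,R'_u)_{u<t}$ and $\bar x_t$, so that the position of $x_t$ inside its cell is left out. In both cases $w_t$ and the label of step $t$ are $\mathcal G_t$-measurable, because the algorithm reads states only through their net points.

For a fixed table $w$, define
$$
X_t(w)=R'_t+V_w(\bar x_{t+1}),\qquad\mu_t(w)=\mathbb E[X_t(w)\mid\mathcal G_t],\qquad\Delta_t(w)=X_t(w)-\mu_t(w).
$$
The variable $X_t(w)$ lies in $[0,D+1]$ and is $\mathcal G_{t+1}$-measurable. All three quantities are continuous in $w$.

**Lemma 3.** *With high probability, for all distinct completed batches $b_1,\dots,b_k$ and all tables $w^1\ge w^2\ge\dots\ge w^k$,*
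$$
\sum_{i=1}^k\sum_{t\in b_i}\Delta_t(w^i)\le4(D+1)\sqrt{\tau B\iota}.
$$

**Proof.** Let $[w]_j$ be $w$ rounded down entrywise to a multiple of $D2^{-j}$. A *pattern of depth $j$* is a list of $k\le B$ distinct labels, together with a nonincreasing list $v^1,\dots,v^k$ of tables with entries in this grid.

We first count the patterns. At one node, the list of entries is determined by how many of them reach each of the $2^j$ positive grid values. Since $N\le B$, the number of patterns of depth $j$ is at most
$$
(N\tau+1)^B(B+1)^{N2^j}\le\exp(2^jB\iota).
$$

Fix a pattern of depth $j\ge1$, and consider
$$
\sum_i\ \sum_{t\text{ with the }i\text{th label}}\big(\Delta_t(v^i)-\Delta_t([v^i]_{j-1})\big).
$$
Labels are predictable, so this is a sum of at most $\tau$ martingale differences. Each is confined to an interval of length $D2^{-j}$, because $0\le V_{v^i}-V_{[v^i]_{j-1}}\le D2^{-j}$. For $j=0$ we omit the subtracted term, and the length is $D+1$.

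In either case the sum exceeds $(D+1)2^{-j/2}\sqrt{\tau B\iota}$ with probability at most $\exp(-2^{j+1}B\iota)$. The union over all patterns of all depths has probability at most $\sum_{j\ge0}\exp(-2^jB\iota)\le2e^{-\iota}$.

Outside this event, apply the bounds to $v^i=[w^i]_j$, which is again a nonincreasing list. We have $[[w]_j]_{j-1}=[w]_{j-1}$ and $[w]_j\to w$, so the sums telescope over $j$. Finally, $\sum_{j\ge0}2^{-j/2}<4$. $\square$

### 5.2. Regularity for Concentration

Under (C1), call a node of $\mathcal Y_\epsilon$ *regular* if it is $\epsilon$-regular. Under (C2), call every node of $\mathcal Y_\epsilon$ regular. The next lemma says that all visits to a regular node have nearly the same conditional mean.

**Lemma 4.** *There are deterministic functions $\mu^y$, one for each regular node, and random variables $\xi_t\ge0$, such that at every visit to a regular node,*
$$
|\mu_t(w)-\mu^{\bar y_t}(w)|\le\xi_t\quad\text{for all tables }w.
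$$
*With high probability, $\sum_t\xi_t\lesssim\iota\tau\epsilon$.*

**Proof.** Under (C1), let $\mu^y(w)=\mathbb E[R'+V_w(x')\mid y]$. Replacing $\bar x_{t+1}$ by $x_{t+1}$ changes $V_w$ by at most $\epsilon$. Replacing $y_t$ by $\bar y_t$ changes the mean of $V_w(x')$ by at most $M\epsilon$. By (1), it changes the mean of $R'$ by at most $(1+M)\epsilon$. So we may take $\xi_t=2(M+1)\epsilon$.

Under (C2), let $C_s=\{x:\bar x=s\}$. If $\lambda(C_s)>0$, define
$$
\mu^{(s,a)}(w)=\int\mathbb E[R'+V_w(\bar x')\mid x,a]\,\lambda(dx\mid C_s).
$$
Otherwise set $\mu^{(s,a)}=0$. Such a cell is almost surely not visited after time 1. Put $\xi_1=D+1$.

For $t\ge2$, let $g$ be the density of $\mathcal P_{y_{t-1}}$. Given $\mathcal G_t$, the law of $x_t$ is $\mathcal P_{y_{t-1}}(\cdot\mid C_{\bar x_t})$, and $a_t$ is fixed. We may therefore take $\xi_t$ to be $D+1$ times the total variation distance between this law and $\lambda(\cdot\mid C_{\bar x_t})$.

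Let $g_s$ be the $\lambda$-average of $g$ on $C_s$. Cells have diameter at most $2\epsilon$, so $|g-g_s|\le2M\epsilon$ on $C_s$. Averaging over the cell of $x_t$ gives
$$
\mathbb E\big[\xi_t\mid(x_u,a_u,R'_u)_{u<t}\big]=\frac{D+1}2\sum_s\int_{C_s}|g-g_s|\,d\lambda\le(D+1)M\epsilon.
$$
The Azuma–Hoeffding inequality and (4) complete the proof. $\square$

### 5.3. Upper Bound of Cumulative Regret

Define the errors of the two moves by
$$
E_t=w_t(z_t)-w_t(\bar y_t)-r_t,\qquad E'_t=w_t(\bar y_t)+\rho_t-X_t(w_t).
$$
We always have $E_t\le D$. Since $\rho_t\le2$, we also have $E'_t\le D+2$.

**Lemma 5.** *If $L$ inequalities are stored during the stage, then*
$$
\sum_t(\rho_t-r_t-R'_t)\le\sum_tE_t+\sum_tE'_t+D(L+1).
$$

**Proof.** The action is greedy, so $V_{w_t}(\bar x_t)\le w_t(z_t)$. Hence
$$
\rho_t-r_t-R'_t\le E_t+E'_t+V_{w_t}(\bar x_{t+1})-V_{w_t}(\bar x_t).
$$
The table changes only after an inequality is stored. The stage therefore splits into at most $L+1$ runs with a constant table. On each run, the last two terms telescope to at most $D$. $\square$

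## 6. Regret Bound in Covering Dimension

We now bound the two errors. The first bound is combinatorial and uses no regularity of $f$.

**Lemma 6.** *Every pool and every link graph has at most $2N$ edges at all times. For $k\le m$, at most $2N2^k(\ell+2)$ steps have level $k$.*

**Proof.** An edge is added only between nodes that are not joined by a short path. So none of these graphs has a cycle of length at most $\ell$.

Suppose that one of them had more than $2N$ edges. Repeatedly deleting nodes of degree at most two would leave a nonempty subgraph of minimum degree at least three. In that subgraph, the non-backtracking walks of length $\ell/2$ from a fixed node have distinct endpoints. There are at least $3\cdot2^{\ell/2-1}>N$ such walks, which is a contradiction.

A step of level $k$ either creates a link or inserts an edge in a pool. At most $2N$ links of level $k$ are created, and each deletes at most $\ell2^k$ edges. At most $2N2^k$ edges remain in the pools at the end. So the number of steps is at most $2N+2N\ell2^k+2N2^k$. $\square$

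**Lemma 7.** *With high probability, $\sum_tE_t\lesssim\iota^3\tau\epsilon$.*

**Proof.** Suppose that step $t$ has level $k\ge1$. Then $z_t$ and $\bar y_t$ are joined by a short path of links of level $k-1$. By Lemma 2, both $w_t$ and $w^*$ satisfy (3) on each of these links. So $w_t-w^*$ changes by at most $2\gamma_{k-1}$ along each link. With (6), this gives
$$
E_t\le2\ell\gamma_{k-1}+2\epsilon\lesssim\iota^2\big(\epsilon+2^{-k/2}\big).
$$
The final bound also holds for $k=0$, because $E_t\le D$.

Use Lemma 6 for the levels $k\le m$, and the trivial count $\tau$ for level $m+1$. We obtain
$$
\sum_tE_t\lesssim\iota^2\tau\epsilon+\iota^3N\sum_{k=0}^m2^{k/2}\lesssim\iota^3(\tau\epsilon+N/\epsilon).
$$
The claim follows from (4). $\square$

**Lemma 8.** *Let $J$ be the number of phases in the stage. With high probability, $\sum_tE'_t\lesssim J\iota\tau\epsilon$.*

**Proof.** We treat regular and irregular nodes separately.

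*Regular nodes.* First visits contribute at most $(D+2)N$. For any later visit $t$, let $b$ be the batch that precedes the batch of $t$ at the same node. The table $w_t$ satisfies (2) for $b$. By Lemma 4,
$$
E'_t\le\beta_b+\frac1{|b|}\sum_{u\in b}X_u(w_t)-X_t(w_t)\le\beta_b+\frac1{|b|}\sum_{u\in b}\big(\Delta_u(w_t)+\xi_u\big)+\xi_t-\Delta_t(w_t).\tag{7}
$$
Each batch $b$ is used in (7) for at most $2|b|$ steps. By (5) and Lemma 4, the terms involving $\beta$ and $\xi$ therefore sum to $\lesssim\iota\tau\epsilon$. The terms $-\Delta_t(w_t)$ are martingale differences, so with high probability they sum to at most $(D+1)\sqrt{\tau\iota}$.

Within one phase, the remaining terms sum to at most
$$
2\sum_b\ \max_{t\text{ in the phase}}\Big(\sum_{u\in b}\Delta_u(w_t)\Big)_+,\tag{8}
$$
where $b$ ranges over completed batches. Keep the batches with a positive maximum, and order them by a time at which the maximum is attained. The corresponding tables are nonincreasing. Lemma 3 and (4) then bound (8) by $8(D+1)\sqrt{\tau B\iota}\lesssim\iota\tau\epsilon$. So regular nodes contribute $\lesssim J\iota\tau\epsilon$.

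*Irregular nodes.* These occur only under (C1). We use a telescoping argument of the kind used for delayed $Q$-learning [21].

Fix such a node $y$ and a phase with target $\rho$. Call a completed batch at $y$ *interior* if its first step $u$, and the step $v$ following its last step, both lie in the phase. At most two other batches at $y$ meet the phase. They contribute at most $2n(D+2)$.

For an interior batch $b$ and $t\in b$, we have $w_v\le w_t\le w_u$. Also, $w_v$ satisfies (2) for $b$. Hence
$$
\sum_{t\in b}E'_t\le|b|\big(w_u(y)+\rho\big)-\sum_{t\in b}X_t(w_v)\le|b|\big(w_u(y)-w_v(y)\big)+|b|\beta_b.
$$
The drops $w_u(y)-w_v(y)$ are nonnegative and sum to at most $D$ over the phase, and $|b|\le n$.

There are at most $c\epsilon^{-d'}$ irregular nodes. By (5), their total contribution is $\lesssim Jn\epsilon^{-d'}+\iota\tau\epsilon$. Since $q=d'+3$, we have $n\epsilon^{-d'}\le2\epsilon^{1-q}=2\tau\epsilon$. $\square$

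## 7. Conclusions of Main Theorem

### 7.1. Proof of Main Theorem

By Lemma 6 and (4), a stage stores $L\le B+2N(m+1)\lesssim\iota\tau\epsilon^2$ inequalities. With high probability, $\sum_t(r_t-R_t)\le\sqrt{\tau\iota}$. Combining Lemmas 5, 7 and 8, we can choose $C_1$ so that every stage satisfies
$$
\sum_t(\rho_t-R_t-R'_t)\le J\Lambda\tau\epsilon.\tag{9}
$$
None of these lemmas depends on the value of $\eta$, so this choice is not circular.

By (1), the mean of $R_t+R'_t+V^*(x_{t+1})$, given the history up to $(x_t,a_t)$, is at most $\rho^*+V^*(x_t)$. After enlarging $C_1$ if necessary, the Azuma–Hoeffding inequality gives, with high probability,
$$
\sum_t(R_t+R'_t-\rho^*)\le D+(D+2)\sqrt{\tau\iota}\le\Lambda\tau\epsilon.\tag{10}
$$
From now on, assume that all the high probability events hold.

*The target is never much too small.* By Lemma 2, the target is lowered only when it exceeds $\rho^*$. If a stage starts with $\rho\ge\rho^*$, then $\rho_t\ge\rho^*-\eta$ throughout it. By line 4 of the algorithm, the next stage also starts with $\rho\ge\rho^*$. The first stage starts with $\rho=2\ge\rho^*$, so by induction
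$$
\rho_t\ge\rho^*-\eta\quad\text{in every stage}.\tag{11}
$$

*Every stage has at most three phases.* The first stage has at most two steps. Suppose that a complete stage has $J\le3$. Its last target is its smallest, so adding (9) and (10) shows that this target is at most
$$\rho^*+4\Lambda\epsilon=\rho^*+\eta/4.$$
The next stage has decrement $\eta'=2^{-1/q}\eta\ge\eta/\sqrt2$. It starts with a target of at most $\rho^*+5\eta/4<\rho^*+2\eta'$. So it lowers the target at most twice, and it also has $J\le3$.

By (9) and (11), the regret of a stage is at most $3\Lambda\tau\epsilon+\eta\tau=19\Lambda\tau^{1-1/q}$. The stage lengths double and are at most $2T$, and $q\ge2$. Summing over the stages gives
$$
\mathrm{Regret}(T)\lesssim\iota^3T^{1-1/q}.
$$
This proves Theorem 1. $\square$

**Proof of Corollary 1.** In case 1, use the deterministic form. Then $\mathcal P_y$ is the point mass at $y$, so every point is $\epsilon$-regular, and (C1) holds with $d'=d-1$. Case 2 is (C2).

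In case 3, use the direct form. For a Lipschitz kernel every point is $\epsilon$-regular. For a piecewise Lipschitz kernel, a point that is not $\epsilon$-regular lies within $\epsilon$ of a boundary. An $\epsilon$-separated set has $O(\epsilon^{-(d-1)})$ such points, so (C1) holds with $d'=d-1$ after enlarging $c$.

For arbitrary transitions, use the direct form with $d'=d$. $\square$

### 7.2. Discussion and Conclusions

The exponent $\frac{d+1}{d+2}$ of episodic $Q$-learning can be attained without episodes and without mixing. It also survives severe discontinuities. They cost nothing in the exponent when the dynamics are deterministic, when the noise has a Lipschitz density, or when they lie on a set of codimension one. Theorem 1 also covers hybrid systems, in which an arbitrary observed jump is followed by a piecewise Lipschitz random move.

The result has three limitations. First, for completely arbitrary stochastic dynamics, we place the minimax exponent only between $\frac{d+1}{d+2}$ and $\frac{d+2}{d+3}$. Links do not extend directly to random moves, because a path chosen according to the observed successors is correlated with the transition noise. Second, the algorithm must be given $c,D,M$ and $q$. Third, it stores past transitions, so it does not have the small memory of $Q$-learning. Closing the gap for arbitrary stochastic dynamics is the main remaining question.
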